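\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bag}{\operatorname{bag}}
\newcommand{\Supply}{\operatorname{Sup}}
\newcommand{\Demand}{\operatorname{Dem}}
\newcommand{\Mark}{\textsc{Mark}}

\begin{document}
\title{Subexponential Parameterized Approximation for Group-Fair
$k$-Center in Minor-Free Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group-fair $k$-center, colored clients must be divided into $k$ clusters of small radius so that each color makes up a prescribed share of each cluster. Kar, Roy and Sahu recently gave a bicriteria approximation scheme for fixed-dimensional Euclidean space whose running time is subexponential in $k$. They asked whether this is possible in more general geometric settings, with overlapping groups, or with exact fairness.

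We give such a scheme for the shortest-path metric of every edge-weighted graph that excludes a fixed minor. For a fixed number of colors and fixed $\eps>0$ and $\lambda>1$, it finds at most $k$ clusters with radius at most $1+\eps$ times the exactly fair optimum, and with color proportions within a factor $\lambda$ of their bounds. The algorithm is deterministic and runs in time $2^{\Oh(\sqrt{k}\log k)}n^{\Oh(1)}$. It handles arbitrary constraints on the color counts of the clusters, including overlapping groups, nonuniform capacities and lower bounds. To our knowledge, no subexponential scheme was known in these metrics even without constraints. The main new tool is an exchange argument that reduces the number of candidate centers to a polynomial in $k$ and $\log n$, although the metric has no small net.

We also show that the fairness relaxation cannot be removed. With exact fairness and three colors, beating ratio $2$ is W[1]-hard on planar graphs.
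\end{abstract}

\section{Introduction}

The $k$-center problem asks for $k$ centers and an assignment of clients to them that minimizes the largest assignment distance. It has a polynomial-time $2$-approximation in every metric \cite{Gon85}, and a better ratio is NP-hard to achieve \cite{HN79}. Much of the later work therefore restricts the metric, treats $k$ as a parameter, or does both.

When the clients are people, the composition of a cluster can matter as much as its radius. In the group-fair model, each client has a color, and the share of color $i$ in each cluster must lie in a given interval $[\alpha_i,\beta_i]$. The model goes back to Chierichetti et al.\ \cite{CKLV17}. Bercea et al.\ \cite{BGK19} and Bera et al.\ \cite{BCFN19} gave constant-factor approximations that violate the bounds by a few clients per cluster.

With $k$ as a parameter, Goyal and Jaiswal \cite{GJ23} obtained ratio $2$ for a broad family of constrained $k$-center problems, and this ratio is tight in general metrics. In doubling metrics there are parameterized approximation schemes for capacitated $k$-center \cite{FV22} and, with an additive violation, for group-fair $k$-center \cite{Wu26}. Such metrics have a net whose size depends only on the parameters, so the approximate positions of the centers can be enumerated.

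The closest earlier result is due to Kar, Roy and Sahu \cite{KRS26}. In $\mathbb{R}^d$ they achieve radius $1+\eps$ times the optimum, with the fairness bounds relaxed by a fixed factor $\lambda>1$, in time $(k/\eps)^{\Oh(k^{1-1/d}/\eps)}n^{\Oh(d)}$. They move the centers to a grid and recurse on sphere separators. Both steps rely on volume arguments. They leave three questions open: extending the approach to more general geometric settings, allowing overlapping groups, and removing the relaxation.

Besides Euclidean space, the main setting for separator algorithms is that of planar and minor-free graphs. Their metrics model road networks, terrains and regions with obstacles, and their doubling dimension is unbounded. Unconstrained $k$-center is well studied here. On unweighted planar graphs it is subexponential in $k$ for each fixed radius \cite{DFHT05}. On weighted planar graphs it can be solved in time $n^{\Oh(\sqrt k)}$ \cite{MP15}, it is W[1]-hard \cite{FM20}, and it has a polynomial-time scheme that opens $(1+\eps)k$ centers \cite{FKS19}. Abbasi et al.\ \cite{ABB23} and Bourneuf and Pilipczuk \cite{BP25} gave parameterized approximation schemes for planar and minor-free metrics, with running times at least exponential in $k$. Bhore, Gadekar and Inamdar \cite{BGI25} obtained parameterized schemes for fair and capacitated $k$-median and $k$-means in these metrics. For group-fair $k$-center we know of no earlier parameterized scheme, even on planar graphs.

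\subsection{Our Contributions}

We show that fair clustering has a subexponential scheme in every minor-free metric. Throughout, $n$ is the number of vertices plus the number of clients.

\begin{theorem}\label{thm:fair}
Fix integers $h,c$ and $0<\eps\le1$. Consider group-fair $k$-center with $c$ colors on an edge-weighted $K_h$-minor-free graph, and let $1<\lambda\le2$. There is a deterministic algorithm with running time
\[
\left(\frac{2k}{\lambda-1}\right)^{\Oh(\sqrt k)}n^{\Oh(1)}
\]
and the following guarantee. If some exactly fair clustering with at most $k$ centers has radius $R^\star$, the algorithm returns a $\lambda$-relaxed fair clustering with at most $k$ centers and radius at most $(1+\eps)R^\star$.
\end{theorem}

For fixed $h$, the constant in $\Oh(\sqrt k)$ is polynomial in $c$ and $1/\eps$, and the exponent of $n$ depends on neither.

Theorem~\ref{thm:fair} is a special case of a result about arbitrary constraints on counts. Let every candidate center have its own set of admissible vectors of color counts. Call a clustering $(1+\eta)$-admissible if, at each center, all counts are within a factor $1+\eta$ of one admissible vector (Definition~\ref{def:adm}).

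\begin{theorem}\label{thm:general}
Fix $h,c$ and $0<\eps\le1$, and let $0<\eta\le1$. If an instance on an edge-weighted $K_h$-minor-free graph has an admissible clustering of radius $R^\star$, then a $(1+\eta)$-admissible clustering of radius at most $(1+\eps)R^\star$ can be found deterministically in time $(2k/\eta)^{\Oh(\sqrt k)}n^{\Oh(1)}$. In particular, an admissible clustering of radius at most $(1+\eps)R^\star$ can be found in time $n^{\Oh(\sqrt k)}$.
\end{theorem}

This covers a fixed number of overlapping groups, nonuniform hard capacities, lower bounds on cluster sizes, and any combination of these. It also extends the two-dimensional result of \cite{KRS26} to the plane with obstacles, with a worse dependence on $\eps$.

\begin{corollary}\label{cor:polygon}
Theorem~\ref{thm:fair} also holds for the geodesic distance in a connected polygonal domain with any number of holes, where centers may be placed anywhere in the domain. Here $n$ counts clients and corners.
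\end{corollary}

These results answer the first two questions of \cite{KRS26}. In planar metrics the third has a negative answer.

\begin{theorem}\label{thm:lower}
Consider exactly fair $k$-center on unweighted planar graphs, with three colors, $\alpha_i=\beta_i=1/3$, and every vertex available as a center. Approximating the radius within a factor smaller than $2$ is W[1]-hard with parameter $k$. Under ETH, it cannot be done in time $g(k)\,n^{o(\sqrt k)}$ for any computable $g$. Under ETH, for $\eps<1$, the running time in Theorem~\ref{thm:fair} cannot be improved to $g(k)\,(n/(\lambda-1))^{o(\sqrt k)}$.
\end{theorem}

The radius must be relaxed as well, by the hardness result of \cite{FM20}. For fixed $\lambda$ and $\eps<1$, the case of one color contains planar Dominating Set, so ETH excludes time $2^{o(\sqrt k)}n^{\Oh(1)}$ \cite[Chapter~14]{CFK15}. Thus both relaxations in Theorem~\ref{thm:fair} are needed, and its exponent is optimal up to a factor $\log k$.

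\medskip
\noindent\textbf{Organization of the Paper.} Section~\ref{sec:prelim} gives the definitions and the known results that we use, and Section~\ref{sec:overview} outlines the method. Section~\ref{sec:algo} describes the algorithm. Sections~\ref{sec:correct} and~\ref{sec:runtime} prove its guarantee and its running time. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. The input graph $G$ is connected, has positive edge weights, and excludes $K_h$ as a minor, where $h\ge4$. Its shortest-path distance is $d$, and $d(v,Z)=\min_{z\in Z}d(v,z)$. The input also contains a set $F\subseteq V(G)$ of \emph{candidates} and a nonempty set $P$ of \emph{clients}, partitioned into color classes $P_1,\dots,P_c$. Each client is located at a vertex. Clients and candidates are distinct objects even when they share a location. We assume $n\ge3$ and $1\le k\le n$. Arithmetic operations have unit cost.

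\begin{definition}[Clustering]
A \emph{clustering} is a pair $(S,\phi)$ with $S\subseteq F$, $|S|\le k$ and $\phi:P\to S$. The members of $S$ are its \emph{centers}, and its \emph{radius} is $\max_{p}d(p,\phi(p))$. The \emph{load} of $f\in S$ is the vector $x_f$ with entries $x_{f,i}=|\phi^{-1}(f)\cap P_i|$.
\end{definition}

\begin{definition}[Group Fairness]
Given bounds $0\le\alpha_i\le\beta_i\le1$, a clustering is \emph{$\lambda$-relaxed fair} if every nonzero load $x$ satisfies $\alpha_i/\lambda\le x_i/\sum_jx_j\le\lambda\beta_i$ for all $i\in[c]$. It is \emph{exactly fair} if this holds with $\lambda=1$.
\end{definition}

Two numbers $a,b\ge0$ are \emph{$\mu$-close} if $a\le\mu b$ and $b\le\mu a$. So zero is close only to zero. Two vectors are $\mu$-close if they are so in every coordinate.

\begin{definition}[Admissibility]\label{def:adm}
Let a set $A_f\subseteq\{0,\dots,n\}^c$ be given for each $f\in F$. A clustering is \emph{$\mu$-admissible} if the load of every center $f$ is $\mu$-close to a vector in $A_f$. It is \emph{admissible} if it is $1$-admissible. The sets are accessed through a polynomial-time \emph{box test}, which decides whether $A_f$ meets a given product of $c$ intervals.
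\end{definition}

For fairness, $A_f$ consists of the nonzero exactly fair vectors with sum at most $n$. To run the box test, try each total $\nu\in[n]$ and restrict the $i$th interval to the integers in $[\alpha_i\nu,\beta_i\nu]$. Accept if the restricted intervals are nonempty and $\nu$ lies between the sums of their left and right endpoints. Capacities and lower bounds only restrict the values of $\nu$. For a fixed number of overlapping groups, use one color for each membership pattern and run the test by enumeration. Property~2 below then turns approximate counts into approximate group proportions.

\medskip
\noindent\textbf{Parameterized Complexity.} We refer to \cite{CFK15} for tree decompositions, W[1]-hardness and the Exponential Time Hypothesis (ETH). A graph of treewidth $t$ has a tree decomposition of width at most $2t+1$ that can be computed in $2^{\Oh(t)}$ times polynomial time \cite{Kor21}.

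\medskip
\noindent\textbf{Basic Properties.} The following two elementary facts also underlie \cite{KRS26}.

\medskip
\noindent\textbf{Property 1.} Merging two exactly fair clusters gives an exactly fair cluster.

\medskip
\noindent\textbf{Property 2.} If nonzero vectors $x$ and $x'$ are $\mu$-close, then so are their sums over any set of coordinates. Hence the shares of any set of colors in $x$ and in $x'$ are $\mu^2$-close.

\medskip
\noindent\textbf{Minor-Free Graphs.} We use three known theorems. The constructions in their proofs take polynomial time for fixed $h$.

\begin{theorem}[Shortcut partitions {\cite[Theorem~1.2]{CCL24}}]\label{thm:shortcut}
There is an integer $\kappa=\kappa(h)$ with the following property. For every $\Delta>0$, one can partition $V(G)$ into connected \emph{cells} of diameter at most $\Delta$, such that the graph $Q$ obtained by contracting the cells satisfies the following. For all $u,v\in V(G)$, there are a shortest $u$--$v$ path $\pi$ in $G$ and a path in $Q$ from the cell of $u$ to the cell of $v$ that has at most $\kappa\lceil d(u,v)/\Delta\rceil$ edges and uses only cells meeting $\pi$.
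\end{theorem}

In \cite{CCL24}, $\Delta$ is written as a fraction of the diameter of $G$. If $\Delta$ is at least the diameter, one cell suffices.

Let $Q$ be an unweighted graph with a linear order on its vertices. For a vertex $X$, let $W^Q_r(X)$ be the set of vertices $Z$ for which $Q$ has an $X$--$Z$ path with at most $r$ edges whose smallest vertex is $Z$. We call such a path a \emph{witness}. Note that $X\in W^Q_r(X)$.

\begin{theorem}[Weak coloring numbers {\cite[Theorem~1.4]{HOQ17}}]\label{thm:wcol}
The vertices of a $K_h$-minor-free graph $Q$ can be ordered so that $|W^Q_r(X)|\le\binom{r+h-2}{h-2}(h-3)(2r+1)$ for all $X$ and $r$.
\end{theorem}

\begin{theorem}[Layering {\cite{DHK05}}]\label{thm:layers}
For every $\ell\ge2$, the vertices of a $K_h$-minor-free graph can be partitioned into $\ell$ possibly empty sets, such that deleting any one of the sets leaves a graph of treewidth $\Oh_h(\ell)$.
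\end{theorem}

\section{Technical Overview}\label{sec:overview}

The Euclidean method does not transfer to minor-free metrics. A ball of radius $R$ can contain arbitrarily many candidates that are far from each other and that reach different clients. So there is no analogue of the grid, and a single client can be within reach of all $k$ centers. Voronoi separators, as used in \cite{MP15}, do not apply directly either, because a fair clustering need not send a client to its nearest center. Our algorithm has four phases.

\medskip
\noindent\textbf{Port Phase.} After guessing the radius, we give every client and every candidate a constant number of \emph{ports}. Up to a factor $1+\eps$ in the radius, a candidate can serve a client exactly when they share a port. Applying weak coloring orders to cells of small diameter is an idea of Bourneuf and Pilipczuk \cite{BP25}.

\medskip
\noindent\textbf{Reduction Phase.} This is the main step. We mark $(k\log n/\eta)^{\Oh(1)}$ candidates and show that any unmarked center $f$ can be exchanged for a marked candidate $f'$. The difficulty is that every count of every cluster must be preserved up to a small \emph{relative} error, while the counts may range from $1$ to $n$. Since $f'$ may be far from $f$, two things can go wrong.

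First, some clients of $f$ are out of reach of $f'$, and other clusters must absorb them. We prepare for this by splitting the clients into a few blocks, in each of which every port is either common to all clients or rare. This is the peeling procedure behind the spread approximations of Kupavskii and Zakharov \cite{KZ24}. If $f'$ keeps the common ports of $f$, then only a tiny part of each block is abandoned. The center serving most of the block can take that part.

Second, $f'$ must replace the abandoned clients without harming other clusters. It can safely take clients from a cluster that is much larger than the number it needs. The remaining clusters have few clients in total. Hence, if the port sets of many suitable candidates form a sunflower in the sense of Erd\H{o}s and Rado \cite{ER60}, one of these candidates can avoid all such clients.

\medskip
\noindent\textbf{Layering Phase.} With few candidates left, we can afford to guess how the solution meets one of about $\sqrt k$ layers. This leaves an instance of treewidth $\Oh(\sqrt k)$. Guessing inside a layer was used for subexponential algorithms by Tazari \cite{Taz12}. Keeping short witness paths intact when a layer is deleted is similar to an argument of Dvo\v{r}\'ak and Lahiri \cite{DL21}.

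\medskip
\noindent\textbf{Counting Phase.} A dynamic program balances, at each port and for each color, the clients that arrive against the clients that the centers request. As in \cite{Lam14,KRS26}, it stores geometrically rounded counts. The remaining imbalance at a port is charged to the largest request there, which gives an integral assignment.

\section{Algorithm}\label{sec:algo}

We describe the algorithm for Theorem~\ref{thm:general}. From now on $h$, $c$ and $\eps$ are fixed, and hidden constants may depend on them. Set
\[
J=\lceil2/\eps\rceil,\qquad r=\kappa J,\qquad
w=\tbinom{2r+h-2}{h-2}(h-3)(4r+1),\qquad s=(J+1)w.
\]
These four numbers are constants. The accuracy is controlled by
\[
\delta=\frac{\eta}{14k},\qquad\theta=1+\delta,\qquad
\gamma=\frac{\delta}{ks},\qquad q=k+1+\left\lceil\frac{csk}{\delta^2}\right\rceil.
\]

\noindent\textbf{Guessing the Radius:} Let $\omega$ be the smallest edge weight. We try, in increasing order, $R=\omega/3$ and all positive distances $R$ between a client and a candidate. The first guess stands for radius zero, since $(1+\eps)\omega/3<\omega$.

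\medskip
\noindent\textbf{Construction of the Ports:} Apply Theorem~\ref{thm:shortcut} with $\Delta=R/J$. The graph $Q$ is a minor of $G$, so we can order it by Theorem~\ref{thm:wcol}. Then $|W^Q_r(X)|\le|W^Q_{2r}(X)|\le w$ for every cell $X$. For a client or candidate $a$ located in the cell $X$, write $W(a)=W^Q_r(X)$.

A \emph{port} is a pair $(Z,j)$, where $Z$ is a cell and $j\in\{0,\dots,J\}$. A client $p$ and a candidate $f$ have the port sets
\begin{align*}
N(p)&=\{(Z,j): Z\in W(p),\ d(p,Z)\le j\Delta\},\\
N(f)&=\{(Z,j): Z\in W(f),\ d(f,Z)\le(J+1-j)\Delta\}.
\end{align*}
Each of these sets has at most $s$ elements. We say that $p$ and $f$ are \emph{linked} if they share a port. A clustering is \emph{linked} if every client is linked to its center.

\begin{lemma}\label{lem:ports}
If $d(p,f)\le R$, then $p$ and $f$ are linked. If they are linked, then $d(p,f)\le(1+\eps)R$.
\end{lemma}

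\begin{proof}
Suppose $d(p,f)\le R$. Theorem~\ref{thm:shortcut} gives a path in $Q$ between their cells with at most $r$ edges. Its smallest cell $Z$ lies in $W(p)\cap W(f)$. Since $Z$ meets a shortest $p$--$f$ path, $d(p,Z)+d(f,Z)\le R$. Put $j=\lceil d(p,Z)/\Delta\rceil\le J$. Then $d(f,Z)\le R-(j-1)\Delta=(J+1-j)\Delta$, so $(Z,j)$ is a shared port.

Conversely, a shared port $(Z,j)$ gives $d(p,f)\le j\Delta+\Delta+(J+1-j)\Delta=(1+2/J)R$.
\end{proof}

\noindent\textbf{Splitting the Clients into Blocks:} This step and the next use only the fact that port sets have size at most $s$.

\begin{lemma}\label{lem:blocks}
In polynomial time, $P$ can be partitioned into at most $c(1+\gamma^{-s}\ln n)$ nonempty \emph{blocks}. Each block $B$ has a single color and comes with a set $T_B$ of at most $s$ ports such that
\begin{enumerate}
\item[(i)] every client of $B$ has all the ports in $T_B$;
\item[(ii)] every port outside $T_B$ belongs to fewer than $\gamma|B|$ clients of $B$.
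\end{enumerate}
\end{lemma}

\begin{proof}
Treat each color separately, and let $P'\neq\emptyset$ be its set of clients not yet in a block. Start with $B=P'$ and $T_B=\emptyset$. While some port $u\notin T_B$ belongs to at least $\gamma|B|$ clients of $B$, add $u$ to $T_B$ and keep only these clients in $B$. The set $B$ stays nonempty and (i) is maintained, so there are at most $s$ rounds. At the end, (ii) holds and $|B|\ge\gamma^s|P'|$. Output $B$ and repeat. After $t$ blocks, at most $ne^{-t\gamma^s}$ clients of the color remain, which gives the bound.
\end{proof}

Let $U_0=\bigcup_BT_B$.

\medskip
\noindent\textbf{Marking Candidates:} The \emph{buckets} are the set $\{0\}$ and the nonempty sets $[n]\cap[\theta^j,\theta^{j+1})$ for integers $j\ge0$. There are $L\le2+\log_\theta n$ buckets, and any two numbers in one bucket are $\theta$-close. A \emph{bucket box} is a product $I=I_1\times\dots\times I_c$ of buckets.

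Let $T$ be a set of ports and let $f$ be a candidate with $T\subseteq N(f)$. The \emph{petal} of $f$, with respect to $T$, is $N(f)\setminus T$. The petal \emph{sees} a client $p$ if it meets $N(p)$. For bucket boxes $I$ and $I'$, let $F(T,I,I')$ be the set of candidates $f$ such that
\begin{itemize}
\item $T\subseteq N(f)$ and $A_f\cap I\ne\emptyset$, and
\item for every color $i$, the petal of $f$ sees at least $\min I'_i$ clients of color $i$.
\end{itemize}

\begin{algorithm}[ht]
\caption{$\Mark(T)$}\label{alg:mark}
\begin{algorithmic}[1]
\FOR{each pair $I,I'$ of bucket boxes}
\STATE Greedily choose distinct candidates of $F(T,I,I')$ with pairwise disjoint petals, until $q$ are chosen or no further one can be added.
\STATE Mark the chosen candidates.
\STATE Call $\Mark(T\cup\{u\})$ for every port $u$ in a chosen petal.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call $\Mark(T)$, given in Algorithm~\ref{alg:mark}, for every $T\subseteq U_0$ with $|T|\le s$. The argument of each recursive call is a subset of some $N(f)$, so the recursion has depth at most $s$. Let $F^*$ be the set of marked candidates.

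\medskip
\noindent\textbf{Guessing a Layer:} For $F'\subseteq F^*$, let $U'=\bigcup_{f\in F'}N(f)$. A \emph{port decomposition} for $F'$ is a tree with a set $\bag(t)\subseteq U'$ at each node $t$, such that
\begin{enumerate}
\item[(a)] for each $u\in U'$, the nodes whose bags contain $u$ form a nonempty subtree;
\item[(b)] for each $a\in P\cup F'$, some bag contains $N(a)\cap U'$.
\end{enumerate}

\begin{lemma}\label{lem:layer}
In time $(|F^*|+2)^{\Oh(\sqrt k)}n^{\Oh(1)}$ we can list $(|F^*|+2)^{\Oh(\sqrt k)}$ sets $F'\subseteq F^*$, such that every nonempty $S\subseteq F^*$ with $|S|\le k$ is contained in one of them. Each listed set comes with a port decomposition that has $\Oh(|F^*|)$ nodes and bags of size $\Oh(\sqrt k)$.
\end{lemma}

\begin{proof}
For each cell $X$ and each $Z\in W^Q_{2r}(X)$, fix one witness. Let $\Lambda(X)$ be the set of cells on the witnesses fixed for $X$. For a candidate $f$, let $\Lambda(f)=\bigcup_{X\in W(f)}\Lambda(X)$. This set has at most $\zeta=(2r+1)w^2$ cells.

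Let $Q^*$ be the subgraph of $Q$ induced by $\bigcup_{f\in F^*}\Lambda(f)$. It has at most $\zeta|F^*|$ vertices. Partition them into $V_1,\dots,V_\ell$ by Theorem~\ref{thm:layers}, with $\ell=\lceil\sqrt k\rceil+1$. For each $j\in[\ell]$ and each $Y\subseteq V_j$ with $|Y|\le\zeta\sqrt k$, put
\[
Q'=Q^*-(V_j\setminus Y),\qquad F'=\{f\in F^*:\Lambda(f)\subseteq V(Q')\},
\]
and list $F'$ if it is nonempty. Given $S$, the set $\bigcup_{f\in S}\Lambda(f)$ has at most $\zeta k$ cells. It therefore meets some $V_j$ in at most $\zeta\sqrt k$ cells. When $Y$ is this intersection, we have $S\subseteq F'$.

The graph $Q'$ has treewidth at most $\Oh(\ell)+|Y|=\Oh(\sqrt k)$. Compute a tree decomposition of $Q'$ with $\Oh(|F^*|)$ nodes and bags $\chi(t)$ of size $\Oh(\sqrt k)$. Using the order inherited from $Q$, let $\bag(t)$ consist of the ports in $U'$ whose cell lies in
\[
\bigcup_{X\in\chi(t)}W^{Q'}_{2r}(X).
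\]
Then $|\bag(t)|\le s|\chi(t)|$. Note that if $X$ is the cell of a port in $U'$, then $X\in W(f)$ for some $f\in F'$, and so $X\in\Lambda(X)\subseteq V(Q')$.

For (a), let $Z$ be the cell of a port in $U'$. The set $\{X\in V(Q'):Z\in W^{Q'}_{2r}(X)\}$ contains $Z$. It is connected in $Q'$, because it contains every cell on a witness for any of its members. The nodes $t$ for which $\chi(t)$ meets a connected set form a subtree.

For (b), let $H\subseteq W(a)$ be the set of cells of the ports in $N(a)\cap U'$. We may assume $H\ne\emptyset$. Let $X$ be its largest cell, and let $Z\in H$. Joining the witnesses from the cell of $a$ to $X$ and to $Z$ gives an $X$--$Z$ walk with at most $2r$ edges and no cell smaller than $Z$. Hence $Z\in W^Q_{2r}(X)$. The witness fixed for this pair lies in $\Lambda(X)\subseteq V(Q')$, and $Q'$ is an induced subgraph of $Q$. So $H\subseteq W^{Q'}_{2r}(X)$, and any node $t$ with $X\in\chi(t)$ satisfies (b).
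\end{proof}

\noindent\textbf{Counting with Rounded Numbers:} Fix a listed set $F'$ and put $\mu_0=\theta^{4k}$. Two clients have the same \emph{type} if they have the same color and the same set $N(p)\cap U'$. The ports of the type are the elements of this set. If some type has no ports, we reject $F'$. An \emph{item} is a type or a candidate in $F'$.

By duplicating bags, we turn the port decomposition into a rooted tree in which each node has at most two children, and each item is \emph{hosted} at its own node, whose bag contains its ports. Let $m$ be the number of nodes, and set
\[
\tau=1+\frac{\delta}{8km}.
\]
Then $\tau\le\theta$ and $\tau^{2m+2}\le e^{\delta/(2k)}\le1+\delta/k$. The \emph{round numbers} are $0$ and $\lceil\tau^j\rceil$ for integers $j\ge0$. To \emph{round} an integer $x\ge0$ is to replace it by the largest round number not exceeding it. The result lies in $[x/\tau,x]$. In particular, integers with the same rounding are $\tau$-close.

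Each item has a list of \emph{options}.
\begin{itemize}
\item An option for a type with $\nu$ clients splits $\nu$ into nonnegative integer \emph{supplies} of its color, one for each of its ports. For each vector of round numbers, we keep one split that rounds to this vector, if there is one. The integers with a given rounding form an interval, so such a split is easy to find. These options have cost $0$.
\item A candidate $f$ may be \emph{closed}, at cost $0$. It may also be \emph{open}, at cost $1$, with a round \emph{demand} $z_{u,i}\le n$ for each $u\in N(f)$ and $i\in[c]$. We keep such an option if the vector $(\sum_uz_{u,i})_{i\in[c]}$ is $\tau\mu_0$-close to a vector in $A_f$. This is one box test.
\end{itemize}
A \emph{selection} picks one option for each item, with total cost at most $k$. Let $\Supply(u,i)$ and $\Demand(u,i)$ be its total supply and total demand of color $i$ at port $u$.

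A selection determines \emph{estimates}, from the leaves upward. For a node $t$, a port $u\in\bag(t)$ and a color $i$, take the supply at $(u,i)$ of the item hosted at $t$, or zero if there is none. Add the supply estimates for $(u,i)$ at the children whose bags contain $u$, and round the sum. This is the supply estimate at $t$. Demand estimates are defined in the same way. The selection \emph{passes} if, for every $u\in U'$ and $i\in[c]$, the two estimates at the highest node containing $u$ are $\tau^{m+2}$-close.

We find a passing selection, if one exists, by dynamic programming. An entry at a node $t$ consists of a cost of at most $k$ and values for all the estimates at $t$. We store the entry if some choice of options in the subtree of $t$ produces it and satisfies the tests located in that subtree. The entries at $t$ are computed by trying every combination of entries at the children with an option of the hosted item. Back pointers recover a selection.

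\begin{algorithm}[ht]
\caption{Constrained $k$-center in a $K_h$-minor-free graph}\label{alg:main}
\begin{algorithmic}[1]
\FOR{each guess $R$, in increasing order}
\STATE Compute the ports, the blocks and the marked set $F^*$.
\FOR{each set $F'$ listed by Lemma~\ref{lem:layer}}
\IF{the dynamic program finds a passing selection}
\STATE Convert it to a clustering by Lemma~\ref{lem:sound}, and \textbf{return} this clustering.
\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{return} ``no admissible clustering''.
\end{algorithmic}
\end{algorithm}

\section{Correctness}\label{sec:correct}

We first show that the marked candidates suffice. We then analyze the dynamic program and combine the two parts.

\medskip
\noindent\textbf{Exchanging One Center.}

\begin{lemma}\label{lem:exchange}
Let $(S,\phi)$ be a linked $\mu$-admissible clustering, and let $f\in S\setminus F^*$. Then there are a candidate $f'\in F^*\setminus S$ and a linked $\theta^4\mu$-admissible clustering with center set $(S\setminus\{f\})\cup\{f'\}$.
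\end{lemma}

\begin{proof}
Throughout the proof, $x_g$ is the load of $g\in S$ under $\phi$.

\smallskip
\emph{Step 1: many possible replacements.} The procedure $\Mark$ was called on $N(f)\cap U_0$. Among the sets $T$ on which it was called and which satisfy
\[
N(f)\cap U_0\subseteq T\subseteq N(f),
\]
take an inclusion-maximal one. All petals below are taken with respect to this $T$.

Call a client assigned to $f$ an \emph{orphan} if it has no port in $T$. Since the clustering is linked, the petal of $f$ sees every orphan. Let $y_i\le x_{f,i}$ be the number of orphans of color $i$. Choose $a\in A_f$ that is $\mu$-close to $x_f$. Let $I$ and $I'$ be the bucket boxes containing $a$ and $y$, respectively. Then $f\in F(T,I,I')$.

The call $\Mark(T)$ did not choose $f$, because $f$ is unmarked. Suppose it chose fewer than $q$ candidates for the pair $I,I'$. Then the petal of $f$ meets a chosen petal in some port $u$, and $\Mark(T\cup\{u\})$ was called. This contradicts the maximality of $T$. Hence $F(T,I,I')$ contains $q$ marked candidates with pairwise disjoint petals.

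\smallskip
\emph{Step 2: choosing $f'$ and its new clients.} Call a color $i$ \emph{active} if $y_i>\delta x_{f,i}$. A client of an active color $i$ is \emph{protected} if its center $g$ satisfies $\delta x_{g,i}<y_i$. There are fewer than $ky_i/\delta$ protected clients of color $i$, and they include all clients of color $i$ assigned to $f$.

Each client has at most $s$ ports, so at most $s$ of the $q$ disjoint petals see it. For an active color $i$, the number of these petals that see more than $\delta y_i$ protected clients of color $i$ is therefore at most
\[
\frac{s\cdot ky_i/\delta}{\delta y_i}=\frac{sk}{\delta^2}.
\]
We have $q>k+csk/\delta^2$. So one of the $q$ candidates, call it $f'$, lies outside $S$ and has a petal that sees at most $\delta y_i$ protected clients of each active color $i$.

Let $i$ be active. The petal of $f'$ sees at least $\min I'_i\ge y_i/\theta\ge(1-\delta)y_i$ clients of color $i$. At least $(1-2\delta)y_i$ of them are unprotected. Choose a set $E_i$ of these unprotected clients with
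\[
(1-2\delta)y_i\le|E_i|\le y_i .
\]
For an inactive color, let $E_i=\emptyset$. In both cases, $E_i$ contains no client assigned to $f$, and
\begin{equation}\label{eq:deficit}
0\le y_i-|E_i|\le2\delta x_{f,i}.
\end{equation}

\emph{Step 3: placing the orphans.} For each block $B$, let $g_B\in S$ be a center to which $\phi$ assigns at least $|B|/k$ clients of $B$. By Lemma~\ref{lem:blocks}(ii), a center with no port in $T_B$ is linked to at most $s\gamma|B|=\delta|B|/k$ clients of $B$. So $g_B$ has a port in $T_B$, and by Lemma~\ref{lem:blocks}(i) it is linked to every client of $B$. If $g_B=f$, this port lies in $N(f)\cap U_0\subseteq T\subseteq N(f')$. In that case $f'$ is also linked to every client of $B$.

The petal of $f$ avoids $U_0$, and hence $T_B$, and it sees every orphan. By Lemma~\ref{lem:blocks}(ii) again, $B$ contains at most $\delta|B|/k$ orphans. This is at most $\delta$ times the number of clients of $B$ assigned to $g_B$. Summing over the blocks of color $i$ gives, for every $g\in S$,
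\begin{equation}\label{eq:gain}
\bigl|\{\text{orphans of color $i$ in blocks $B$ with $g_B=g$}\}\bigr|\le\delta x_{g,i}.
\end{equation}

\emph{Step 4: the new clustering.} Assign to $f'$ all clients in the sets $E_i$, and all clients of $f$ that are not orphans. The latter have a port in $T\subseteq N(f')$. Assign each orphan in a block $B$ to $g_B$, or to $f'$ if $g_B=f$. Leave all other clients where they are. These rules concern disjoint sets of clients, and the result is linked.

Consider a center $g\ne f$ and a color $i$. By \eqref{eq:gain}, $g$ gains at most $\delta x_{g,i}$ clients of this color. It loses clients of color $i$ only if $i$ is active and these clients are unprotected. It then loses at most $|E_i|\le y_i\le\delta x_{g,i}$ of them.

The count of color $i$ at $f'$ is $x_{f,i}-y_i+|E_i|$, plus the number of orphans of color $i$ that $f'$ receives. By \eqref{eq:deficit} and \eqref{eq:gain}, it lies between $(1-2\delta)x_{f,i}$ and $(1+\delta)x_{f,i}$.

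Since $\delta\le1/6$, we have $(1-2\delta)\theta^3\ge(1-2\delta)(1+3\delta)\ge1$. So the new load of each $g\neq f$ is $\theta^3$-close to $x_g$, and the load of $f'$ is $\theta^3$-close to $x_f$. Finally, $A_{f'}$ contains a vector of $I$, and this vector is $\theta$-close to $a$. The new clustering is therefore $\theta^4\mu$-admissible.
\end{proof}

\noindent\textbf{The Dynamic Program.} Fix a listed set $F'$. Let $t$ be the highest node whose bag contains a port $u$. By (a), every item with port $u$ is hosted at a descendant of $t$, possibly $t$ itself, and all bags on the path between the two nodes contain $u$. The contribution of the item is thus counted once at $t$, and it goes through at most $m$ roundings. Consequently,
\begin{equation}\label{eq:estimate}
\text{each estimate for $(u,i)$ at $t$ is between $\tau^{-m}$ and $1$ times the corresponding total.}
\end{equation}

\begin{lemma}\label{lem:complete}
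If some linked $\mu_0$-admissible clustering has all its centers in $F'$, then $F'$ is not rejected and some selection passes.
\end{lemma}

\begin{proof}
Route every client through one port that it shares with its center. This port lies in $U'$, so $F'$ is not rejected. Let $\nu_{u,i}$ be the number of clients of color $i$ routed through $u$.

The routing splits each type among its ports. Select the kept option with the same rounding as this split. For each center $f$, round the number of clients of each color that reach $f$ through each port, and use these numbers as demands. Their sums are $\tau$-close to the load of $f$, so this option was kept. Close all other candidates.

Both $\Supply(u,i)$ and $\Demand(u,i)$ are $\tau$-close to $\nu_{u,i}$, so they are $\tau^2$-close to each other. By \eqref{eq:estimate}, their estimates are $\tau^{m+2}$-close.
\end{proof}

\begin{lemma}\label{lem:sound}
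A passing selection can be converted in polynomial time to a linked $\theta^3\mu_0$-admissible clustering.
\end{lemma}

\begin{proof}
Fix a port $u$ and a color $i$. By \eqref{eq:estimate}, $\Supply(u,i)$ and $\Demand(u,i)$ are $\tau^{2m+2}$-close. Hence
\[
|\Supply(u,i)-\Demand(u,i)|\le\frac{\delta}{k}\Demand(u,i).
\]
If the total demand is zero, so is the total supply. Otherwise, since at most $k$ candidates are open, one of them has a demand of at least $\Demand(u,i)/k$ at $(u,i)$. Add the integer $\Supply(u,i)-\Demand(u,i)$ to this demand. This multiplies it by a factor in $[1-\delta,1+\delta]\subseteq[\theta^{-2},\theta^2]$.

After doing this for all pairs $(u,i)$, supply equals demand everywhere. Send the clients of each type to its ports as its option prescribes. At each port, hand the clients of each color to the open candidates according to their corrected demands. This is a linked clustering. The load of each center $f$ is $\theta^2$-close to the vector of its original demand sums, which is $\tau\mu_0$-close to a vector in $A_f$. Since $\tau\le\theta$, the lemma follows.
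\end{proof}

We can now prove the guarantees of the main theorems. The running time is established in Section~\ref{sec:runtime}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We have $\theta^3\mu_0=\theta^{4k+3}\le e^{7k\delta}=e^{\eta/2}\le1+\eta$. By Lemmas~\ref{lem:ports} and~\ref{lem:sound}, any clustering that Algorithm~\ref{alg:main} returns for a guess $R$ is $(1+\eta)$-admissible and has radius at most $(1+\eps)R$.

Take an admissible clustering of radius $R^\star$. Consider the guess $R=R^\star$, or $R=\omega/3$ if $R^\star=0$. By Lemma~\ref{lem:ports}, the clustering is linked. Each application of Lemma~\ref{lem:exchange} removes one unmarked center. After at most $k$ applications we have a linked $\mu_0$-admissible clustering with all centers in $F^*$. By Lemma~\ref{lem:layer}, some listed set $F'$ contains these centers. By Lemma~\ref{lem:complete}, the dynamic program succeeds on it.

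So the algorithm stops at this guess or at a smaller one. If $R^\star>0$, the returned radius is at most $(1+\eps)R^\star$. If $R^\star=0$, it is less than $\omega$ and is therefore zero.

For the last claim of the theorem, take $\eta=1/(2n)$. Two integers in $\{0,\dots,n\}$ that are $(1+\eta)$-close are then equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Use the sets $A_f$ for fairness from Section~\ref{sec:prelim}, and let $\eta=(\lambda-1)/3$. An exactly fair clustering becomes admissible when its empty clusters are dropped. By Property~2, a $(1+\eta)$-admissible clustering is $(1+\eta)^2$-relaxed fair, and $(1+\eta)^2\le\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:polygon}]
We work in the real-arithmetic model. Fix an optimal exactly fair clustering, of radius $R^\star$ and without empty clusters. Guess the largest geodesic distance $D$ between two clients in the same cluster. There are at most $n^2$ choices. The triangle inequality gives $D\le2R^\star$. Moving each center to one of its clients shows that $R^\star\le D$. Here and below, clusters whose centers coincide are merged, using Property~1.

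If $D=0$, let $F$ be the set of client locations. Otherwise, triangulate the domain and overlay a square grid whose squares have diameter $\eps D/2$. For each triangle and each square within Euclidean distance $D$ of a client, put one point of their intersection into $F$, if it is nonempty. Each such intersection is convex and lies in the domain. So every optimal center is within geodesic distance $\eps D/2\le\eps R^\star$ of $F$. Some exactly fair clustering with centers in $F$ therefore has radius at most $(1+\eps)R^\star$.

Draw every segment that lies in the domain and joins two points among the clients, the corners and $F$. Placing vertices at these points and at all crossings gives a plane graph of size polynomial in $n$ and $1/\eps$. Weight its edges by their lengths. Geodesics bend only at corners, so this graph preserves all distances between clients and candidates.

Apply Theorem~\ref{thm:fair} for each guess of $D$, and keep the returned clustering of smallest radius. This radius is at most $(1+\eps)^2R^\star$. Replacing $\eps$ by $\eps/3$ finishes the proof.
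\end{proof}

\section{Runtime Analysis}\label{sec:runtime}

Put $M=(2k\ln n)/\eta\ge2$. Each of $1/\delta$, $1/\gamma$, $q$ and $L$ is at most $M^{\Oh(1)}$.

\medskip
\noindent\textbf{Radii, Ports and Blocks.} There are at most $n^2+1$ guesses for $R$. For each guess, the ports and the blocks are computed in polynomial time. By Lemma~\ref{lem:blocks}, $|U_0|\le sc(1+\gamma^{-s}\ln n)=M^{\Oh(1)}$.

\medskip
\noindent\textbf{Marked Candidates.} There are at most $(|U_0|+1)^s$ initial calls to $\Mark$. Each call marks at most $qL^{2c}$ candidates and makes at most $sqL^{2c}$ recursive calls. The recursion has depth at most $s$, so
\[
|F^*|\le(|U_0|+1)^s\,(sqL^{2c}+1)^s\,qL^{2c}=M^{\Oh(1)}.
\]
The marking takes time $M^{\Oh(1)}n^{\Oh(1)}$.

\medskip
\noindent\textbf{Layer Guesses.} Lemma~\ref{lem:layer} now lists $M^{\Oh(\sqrt k)}$ sets in time $M^{\Oh(\sqrt k)}n^{\Oh(1)}$.

\medskip
\noindent\textbf{Tables.} For each listed set there are at most $c(s|F^*|+1)^s$ types, and so $m=M^{\Oh(1)}$. All supplies, demands and estimates are at most $kn$. There are $\Oh(km\delta^{-1}\ln n)=M^{\Oh(1)}$ round numbers in this range. Each item therefore has $M^{\Oh(1)}$ options. An entry at a node $t$ holds a cost and $2c|\bag(t)|=\Oh(\sqrt k)$ round numbers. So each table has $M^{\Oh(\sqrt k)}$ entries, and the dynamic program takes time $M^{\Oh(\sqrt k)}n^{\Oh(1)}$.

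\medskip
The total time is $M^bn^{\Oh(1)}$ for some $b=\Oh(\sqrt k)$. Since $(\ln n)/b\le e^{(\ln n)/b}$, we have $(\ln n)^b\le b^bn$. The running time is thus at most
\[
\left(\frac{2kb}{\eta}\right)^{b}n^{\Oh(1)}=\left(\frac{2k}{\eta}\right)^{\Oh(\sqrt k)}n^{\Oh(1)}.
\]
For fixed $h$, every constant hidden in an exponent of $M$ is polynomial in $c$, $s$ and $\zeta$, and both $s$ and $\zeta$ are polynomial in $1/\eps$. Apart from the cost of the box test, the exponent of $n$ does not depend on $c$ or $\eps$. The box test for fairness takes time $\Oh(cn)$.

\section{Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} in two steps. The idea of encoding a number by the choice of a center between two forced centers comes from the hardness proof for planar Capacitated Dominating Set \cite{BLP09}.

An instance of \textsc{Grid Tiling} consists of nonempty sets $S_{ij}\subseteq\{0,\dots,\rho-1\}^2$ for $i,j\in[t]$. The task is to choose pairs $(a_{ij},b_{ij})\in S_{ij}$ such that $a_{ij}$ depends only on $i$ and $b_{ij}$ depends only on $j$. The problem is W[1]-hard with parameter $t$, and under ETH it cannot be solved in time $g(t)\rho^{o(t)}$ for any computable $g$ \cite[Chapter~14]{CFK15}.

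\medskip
\noindent\textbf{From Tilings to Circulations:} We build a directed multigraph $D$ with a list $L_e$ of integers on each arc $e$. Its vertices are $v_{ij}$ and $v'_{ij}$ for $i,j\in[t]$, and one further vertex $v_\infty$. Any name with an index $0$ or $t+1$ refers to $v_\infty$. The arcs are
\begin{itemize}
\item $v_{ij}\to v'_{ij}$ with list $\{a+\rho b:(a,b)\in S_{ij}\}$, for $i,j\in[t]$;
\item $v'_{ij}\to v_{i,j+1}$ with list $\{0,1,\dots,\rho-1\}$, for $i\in[t]$ and $0\le j\le t$;
\item $v'_{ij}\to v_{i+1,j}$ with list $\{0,\rho,\dots,(\rho-1)\rho\}$, for $0\le i\le t$ and $j\in[t]$.
\end{itemize}
This multigraph is planar: draw $v_{ij}$ just above and to the left of $v'_{ij}$ in row $i$ and column $j$, and put $v_\infty$ in the outer face.

A \emph{list circulation} is a choice of values $x_e\in L_e$ such that inflow equals outflow at every vertex. Representations in base $\rho$ are unique. So conservation at $v_{ij}$ and $v'_{ij}$ says that both adjacent horizontal arcs carry $a$ and both adjacent vertical arcs carry $\rho b$, where $a+\rho b$ is the value of $v_{ij}\to v'_{ij}$. Conservation at $v_\infty$ follows from conservation elsewhere. Hence a list circulation exists if and only if the tiling instance has a solution.

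\medskip
\noindent\textbf{From Circulations to Fair Clusterings:} Put $K=2\rho^2$, so that all list values are less than $K/2$. The \emph{imbalance} of a set of clients with color counts $(n_1,n_2,n_3)$ is the vector $(n_1-n_3,\,n_2-n_3)$. Imbalance is additive, and a nonempty cluster is exactly fair if and only if its imbalance is zero.

The graph $G$ has one \emph{hub} for each vertex of $D$ and one for each arc of $D$. For every arc $e$ and every $x\in L_e$, it has two \emph{choice vertices}. One has value $x$ and belongs to the tail of $e$. The other has value $K-x$ and belongs to the head of $e$. Let $o$ be a choice vertex of $e$ that has value $z$ and belongs to the endpoint $v$. We give it
\begin{itemize}
\item \emph{front clients} with color counts $(z,K-z,0)$, each adjacent to $o$ and to the hub $e$;
\item \emph{back clients} with color counts $(K-z,z,K)$, each adjacent to $o$ and to the hub $v$.
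\end{itemize}
The front clients of $o$ have imbalance $(z,K-z)$, and its back clients have the opposite imbalance.

Finally, attach at least one pendant client to every hub. Choose their numbers and colors so that the set of all neighbors of the hub has imbalance
\[
(K,K)\ \text{ for an arc hub},\qquad
-K\cdot(\operatorname{indeg}v,\ \operatorname{outdeg}v)\ \text{ for a vertex hub }v.
\]
Polynomially many pendant clients suffice, because single clients have imbalances $(1,0)$, $(0,1)$ and $(-1,-1)$.

Every client is a separate vertex, and no client is located at a hub or a choice vertex. All edges have weight one. The graph $G$ is connected. It is planar, since it arises from $D$ by subdividing edges, duplicating edges and adding pendant vertices. Set $F=V(G)$ and
\[
k=|V(D)|+3|E(D)|=\Theta(t^2).
\]
Each client is adjacent to exactly one hub, so the whole client set has imbalance zero. In particular, an exactly fair clustering always exists.

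\begin{lemma}\label{lem:reduction}
There is an exactly fair clustering of radius at most $1$ if and only if $D$ has a list circulation.
\end{lemma}

\begin{proof}
We begin with a computation used in both directions. Take values $x_e\in L_e$. For each arc $e$, consider its tail choice of value $x_e$ and its head choice of value $K-x_e$. Suppose that each of these choices, of value $z$ say, takes back clients of total imbalance $-(z,K-z)$. Suppose also that each vertex hub $v$ takes all its remaining neighbors. Let $\sigma_v$ be the outflow minus the inflow at $v$. The values of the choices belonging to $v$ add up to $K\operatorname{indeg}v+\sigma_v$. So the cluster of $v$ has imbalance
\begin{equation}\label{eq:hub}
-K\cdot(\operatorname{indeg}v,\operatorname{outdeg}v)+\sum(z,K-z)=(\sigma_v,-\sigma_v),
\end{equation}
where the sum runs over these choices.

Suppose a list circulation is given. Open all hubs and, for each arc, the two choices above. Give each open choice all its front and back clients, and assign every other client to its hub. Each open choice then has $K$ clients of each color. Each arc hub gives up neighbors of total imbalance $(K,K)$, so its cluster is fair. Each vertex hub has a fair cluster by \eqref{eq:hub}.

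Conversely, take an exactly fair clustering of radius at most $1$, and drop its empty clusters. No two clients are adjacent, and a single client is not a fair cluster. So every center is a hub or a choice vertex. The pendant clients force every hub to be a center. This leaves at most $2|E(D)|$ centers at choice vertices.

The cluster of an arc hub $e$ is fair. Hence the front clients taken by the choices of $e$ have imbalance $(K,K)$. None of them has color $3$, so there are exactly $K$ of color $1$ and $K$ of color $2$. A choice has only $K$ front clients. Each arc therefore has at least two open choices, and by the budget it has exactly two. Both take all their front clients, and their values add up to $K$.

Tail values are below $K/2$ and head values are above $K/2$. So the two open choices of $e$ are a tail choice of some value $x_e\in L_e$ and the head choice of value $K-x_e$. The cluster of an open choice of value $z$ is fair, so the back clients it takes have imbalance $-(z,K-z)$. Now \eqref{eq:hub} applies, and fairness at the vertex hubs gives $\sigma_v=0$ for all $v$.
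\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All distances are integers, so an approximation with ratio below $2$ decides whether the optimal radius is at most $1$. The instance has size polynomial in $t$ and $\rho$, and $k=\Theta(t^2)$. The first two claims follow from Lemma~\ref{lem:reduction}.

For the third claim, take $\lambda=1+1/(2n)$. A $\lambda$-relaxed fair cluster with $\nu\le n$ clients has counts satisfying $3n_i\le\lambda\nu<\nu+1$. Hence $3n_i\le\nu$ for all three colors, and the cluster is exactly fair. The improved running time would therefore contradict the second claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Group-fair $k$-center has a bicriteria approximation scheme with running time $2^{\Oh(\sqrt k\log k)}n^{\Oh(1)}$ in every minor-free metric, and so does $k$-center with any other testable constraints on color counts. Under standard assumptions, neither relaxation can be dropped, already on planar graphs. The exchange argument takes the place of the Euclidean grid. It uses only the bound on the number of ports, so it applies to any metric for which a statement like Lemma~\ref{lem:ports} holds with port sets of constant size.

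We leave open whether the factor $\log k$ in the exponent can be removed for fixed $\lambda$, and whether Theorem~\ref{thm:lower} holds with two colors.

\section{AI-Assisted Preparation}

This manuscript, including its proofs, was produced by an AI system that took \cite{KRS26} as its starting point. It has not been independently verified.

\begin{thebibliography}{99}
\small

\bibitem{ABB23} F.~Abbasi, S.~Banerjee, J.~Byrka, P.~Chalermsook, A.~Gadekar, K.~Khodamoradi, D.~Marx, R.~Sharma and J.~Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In \emph{FOCS}, 2023.

\bibitem{BCFN19} S.~K. Bera, D.~Chakrabarty, N.~Flores and M.~Negahbani. Fair algorithms for clustering. In \emph{NeurIPS}, 2019.

\bibitem{BGK19} I.~O. Bercea, M.~Gro\ss, S.~Khuller, A.~Kumar, C.~R\"osner, D.~R. Schmidt and M.~Schmidt. On the cost of essentially fair clusterings. In \emph{APPROX}, 2019.

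\bibitem{BGI25} S.~Bhore, A.~Gadekar and T.~Inamdar. Coreset strikes back: improved parameterized approximation schemes for (constrained) $k$-median/means. arXiv preprint, 2025.

\bibitem{BLP09} H.~L. Bodlaender, D.~Lokshtanov and E.~Penninkx. Planar capacitated dominating set is W[1]-hard. In \emph{IWPEC}, 2009.

\bibitem{BP25} R.~Bourneuf and M.~Pilipczuk. Bounding $\eps$-scatter dimension via metric sparsity. In \emph{SODA}, 2025. arXiv:2410.10191.

\bibitem{CCL24} H.-C. Chang, J.~Conroy, H.~Le, L.~Milenkovi\'c, S.~Solomon and C.~Than. Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. In \emph{SODA}, 2024. arXiv:2308.00555.

\bibitem{CKLV17} F.~Chierichetti, R.~Kumar, S.~Lattanzi and S.~Vassilvitskii. Fair clustering through fairlets. In \emph{NIPS}, 2017.

\bibitem{CFK15} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

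\bibitem{DFHT05} E.~D. Demaine, F.~V. Fomin, M.~Hajiaghayi and D.~M. Thilikos. Fixed-parameter algorithms for $(k,r)$-center in planar graphs and map graphs. \emph{ACM Transactions on Algorithms}, 1(1), 2005.

\bibitem{DHK05} E.~D. Demaine, M.~Hajiaghayi and K.~Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. In \emph{FOCS}, 2005.

\bibitem{DL21} Z.~Dvo\v{r}\'ak and A.~Lahiri. Approximation schemes for bounded distance problems on fractionally treewidth-fragile graphs. In \emph{ESA}, 2021.

\bibitem{ER60} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society}, 35, 1960.

\bibitem{FM20} A.~E. Feldmann and D.~Marx. The parameterized hardness of the $k$-center problem in transportation networks. \emph{Algorithmica}, 82, 2020. arXiv:1802.08563.

\bibitem{FV22} A.~E. Feldmann and T.~A. Vu. Generalized $k$-center: distinguishing doubling and highway dimension. In \emph{WG}, 2022. arXiv:2209.00675.

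\bibitem{FKS19} E.~Fox-Epstein, P.~N. Klein and A.~Schild. Embedding planar graphs into low-treewidth graphs with applications to efficient approximation schemes for metric problems. In \emph{SODA}, 2019.

\bibitem{Gon85} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38, 1985.

\bibitem{GJ23} D.~Goyal and R.~Jaiswal. Tight FPT approximation for constrained $k$-center and $k$-supplier. \emph{Theoretical Computer Science}, 940, 2023.

\bibitem{HOQ17} J.~van den Heuvel, P.~Ossona de Mendez, D.~Quiroz, R.~Rabinovich and S.~Siebertz. On the generalised colouring numbers of graphs that exclude a fixed minor. \emph{European Journal of Combinatorics}, 66, 2017. arXiv:1602.09052.

\bibitem{HN79} W.-L. Hsu and G.~L. Nemhauser. Easy and hard bottleneck location problems. \emph{Discrete Applied Mathematics}, 1, 1979.

\bibitem{KRS26} R.~Kar, D.~Roy and A.~Sahu. Subexponential parameterized approximation for group-fair Euclidean $k$-center. arXiv:2610.20250, 2026.

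\bibitem{Kor21} T.~Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In \emph{FOCS}, 2021.

\bibitem{KZ24} A.~Kupavskii and D.~Zakharov. Spread approximations for forbidden intersections problems. \emph{Advances in Mathematics}, 445, 2024.

\bibitem{Lam14} M.~Lampis. Parameterized approximation schemes using graph widths. In \emph{ICALP}, 2014.

\bibitem{MP15} D.~Marx and M.~Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In \emph{ESA}, 2015.

\bibitem{Taz12} S.~Tazari. Faster approximation schemes and parameterized algorithms on (odd-)$H$-minor-free graphs. \emph{Theoretical Computer Science}, 417, 2012.

\bibitem{Wu26} Wu et al. Paper on fair clustering in bounded doubling metrics. In \emph{IJCAI-ECAI}, 2026. Cited as described in \cite{KRS26}.

\end{thebibliography}
\end{document}
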